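# Worst-Case Magnetization Enumerator and Covering Radius of MN Codes with Large Fixed Noise Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the magnetization enumerator of a MacKay–Neal (MN) code depends on the noise vector when that vector may be chosen with full knowledge of the code. We consider the regular $(K,C,L)$ ensemble with $K\ge3$, $C>K$, and $L$ odd and larger than a constant depending only on $K$ and $C$. With high probability, every coset contains the binomial number of vectors at every weight for which that number is exponentially large. The relative error is exponentially small, and there is a parity factor when $C$ is even. In particular, these codes attain the sphere-covering bound asymptotically, with all degrees fixed. Such uniformity was previously known for dense random linear codes. For $K\le2$ and an invertible noise matrix, exponential accuracy is impossible. Small values of $L$ are not covered.

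## I. Introduction

Since Shannon's work [1], random codes have been the benchmark for both error correction and lossy compression. Dense random linear codes also behave well when the received word is chosen by an adversary. Blinovsky and Levitin showed that their covering radius attains the sphere-covering bound (see [2, 3]). Doron, Leonov, Mosheiff, Navas, Resch and Ribeiro [3] recently proved that every Hamming ball beyond that radius contains the expected number of codewords, up to an exponentially small relative error.

Gallager's codes [4] fall short of this benchmark at any fixed degree. For the related codes of MacKay and Neal [5], the replica method predicted that fixed degrees suffice to reach capacity [6]. Van Mourik, Saad and Kabashima [7] explained this through the *magnetization enumerator*, the entropy of noise estimates of a given weight that are compatible with the syndrome. They assumed that for MN codes this function does not depend on the noise level, and deduced that it must be the enumerator of a random code.

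Several consequences of this picture are now theorems. Hsu and Anastasopoulos [8] reached capacity with bounded degrees in a dual family of codes. Wainwright and Martinian [9] obtained the rate-distortion bound with finite-degree compound codes. Kasai proved that MN codes with $K=L=3$ achieve capacity [10], and that certain nested variants attain the Gilbert–Varshamov distance [11]. These results concern typical noise, typical source words, or the code itself. For adversarial noise, Mosheiff et al. [12] proved that Gallager codes approach list-decoding capacity as their degrees grow. That is an upper bound on the number of nearby codewords.

The assumption of [7] suggests a stronger question. Does the enumerator of an MN code depend on the noise *vector* at all? Once the code has been drawn, can one find a syndrome whose enumerator is deficient, or a received word that is unusually far from every codeword?

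We show that the answer is no for $K\ge3$, $C>K$ and odd $L\ge L_0(K,C)$, in the range where the random-code enumerator is positive and apart from a parity constraint when $C$ is even. With high probability, the exponentially accurate formula of [3] holds for all cosets of the MN code at once (Theorem 2), and the covering radius is asymptotically optimal. The degrees do not depend on the block length or on the distance to the threshold. We know of no earlier result of either kind for a sparse ensemble with fixed degrees. The arguments of [2, 3] add dense random generators one at a time, a step that is not available here.

Section II defines the ensemble, and Section III outlines the argument. Section IV establishes properties of the two sparse matrices. Section V contains the moment calculation. The results and their limitations are given in Section VI, followed by conclusions.

## II. Regular MN codes

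Fix integers $K\ge3$, $C>K$ and an odd $L$, and put $R=K/C$. The block length $M$ tends to infinity through values for which $N=RM$ is an integer. "With high probability" (w.h.p.) means with probability tending to one.

There are $M$ checks, each with $K$ signal sockets and $L$ noise sockets. There are $N$ signal bits with $C$ sockets each, and $M$ noise bits with $L$ sockets each. The two kinds of sockets are joined by independent uniform matchings. The $M\times N$ matrix $\mathbf C_s$ and the $M\times M$ matrix $\mathbf C_n$ record the edges modulo 2. Vector arithmetic is modulo 2, $|x|$ is the Hamming weight, and $\mathbf 1$ is the all-one vector. Define
$$
\mathcal L=\{\mathbf C_s s\},\qquad \mathcal D=\mathcal L^\perp=\{u:\mathbf C_s^Tu=0\},\qquad \mathcal T=\{x:\mathbf C_nx\in\mathcal L\}.
$$
The MN code is $\mathcal T$. If $\mathbf C_n$ is invertible, it consists of the usual transmitted vectors $\mathbf C_n^{-1}\mathbf C_ss$. Invertibility forces $L$ to be odd, since otherwise $\mathbf C_n\mathbf 1=0$. We do not assume invertibility.

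For a true noise vector $n^o$, the noise estimates compatible with the syndrome form the coset $n^o+\mathcal T$. Let $\mathcal N(n^o,d)$ be the number of them with weight $d$. This is also the number of codewords at distance $d$ from $n^o$. Their magnetization is $m=1-2d/M$. The magnetization enumerator $\mathcal M_{n^o}(m)$ is $M^{-1}$ times the logarithm of this number, with $n^o$ itself omitted. The curve derived in [7] is
$$
\mathcal M_0(m)=h\Big(\frac{1-m}2\Big)-(1-R)\ln2,
$$
where $h$ is the binary entropy in nats. Shannon's noise level $p_t\in(0,\frac12)$ is defined by $h(p_t)=(1-R)\ln2$.

It is convenient to count codewords in an arbitrary nonempty set $S\subset\mathbb F_2^M$. Put
$$
\hat S(w)=\frac1{|S|}\sum_{x\in S}(-1)^{w\cdot x},\qquad a_u=\hat S(\mathbf C_n^Tu),\qquad \mathcal D^*=\mathcal D\setminus\{0,\mathbf 1\}.
$$
The sum $\sum_{u\in\mathcal D}(-1)^{u\cdot y}$ equals $|\mathcal D|$ for $y\in\mathcal L$ and vanishes otherwise. Also, $\mathbf 1\in\mathcal D$ exactly when $C$ is even, and $\mathbf C_n^T\mathbf 1=\mathbf 1$. Therefore
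$$
|S\cap\mathcal T|=\frac{|S|}{|\mathcal D|}\,(\eta_S+\Xi_S),\qquad \Xi_S=\sum_{u\in\mathcal D^*}a_u, \tag{1}
$$
where $\eta_S=1$ for odd $C$ and $\eta_S=1+\hat S(\mathbf 1)$ for even $C$. Our task is to bound $\Xi_S$.

For vectors $y^1,\dots,y^k\in\mathbb F_2^M$, the *joint type* is the empirical distribution of $(y^1_\mu,\dots,y^k_\mu)$ over the coordinates $\mu$. We write $y^J=(y^j)_{j\in J}$, and $H(y^J|y^I)$ for conditional entropies computed from the joint type. The symbol $\mathrm{poly}$ denotes a polynomial bound in $M$. It may depend on all fixed parameters, including $k$, but not on the matrices, vectors or sets involved.

We use three standard facts [13].

* **(F1)** There are $\mathrm{poly}$ joint types. Given $y^I$, the number of $y^J$ having a prescribed realizable joint type with it lies between $e^{MH(y^J|y^I)}/\mathrm{poly}$ and $e^{MH(y^J|y^I)}$.
* **(F2)** A uniform vector of length $n$ and weight $fn$ is a vector of independent Bernoulli$(f)$ bits, conditioned on an event of probability at least $1/(n+1)$.
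* **(F3)** Let $p_\mu$ be the fraction of vectors in a set $Y$ with a one at coordinate $\mu$. If the vectors of $Y$ are determined by their coordinates in $I$, then $\ln|Y|\le\sum_{\mu\in I}h(p_\mu)$.

We also use the inequalities
$$
2\ln2\,\min(p,1-p)\le4\ln2\;p(1-p)\le h(p)\le\ln2-\tfrac12(1-2p)^2. \tag{2}
$$

## III. Qualitative picture

This section is a guide and is not used in the proofs.

A union bound over all noise vectors needs a failure probability below $2^{-M}$. A sparse ensemble cannot supply this directly, because it has local defects with polynomially small probability. We therefore split the randomness into two stages. We first fix $\mathbf C_s$ and partial sums of the noise checks, and verify that they have good expansion. The remaining randomness consists of permutations that assemble the partial sums into checks.

Next we expand a high power of $\Xi_S$. Terms containing few distinct words of $\mathcal D^*$ are few in number, and each is small when $S$ is a sphere. The second moment of the other terms is an average over replicas drawn from $S$, and it falls into two parts.

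* **Many replicas are correlated.** We return to the original, nonnegative counting problem. Each correlated replica costs more entropy than it gains from the parity checks. This holds at every positive distance from the threshold, with no loss depending on the degrees.
* **Few replicas are correlated.** The random permutations then produce cancellation. It grows without bound as the number of distinct words increases.

Together these give a failure probability $e^{-AM}$ for any prescribed $A$.

## IV. The two sparse matrices

We begin with the usual unique-neighbour estimate for random graphs (compare [14]). Consider a uniform matching between $n$ left vertices with $\Delta$ sockets each and right vertices with at most $\Gamma$ sockets each. Given a set $I$ of left vertices, call a socket of $I$ *shared* if its right vertex receives another socket of $I$.

**Lemma 1.** *Let $b>1$ and $0<\zeta\le\frac12$ satisfy $(e/\zeta)(2e\Delta\Gamma\zeta/b)^b\le\frac12$. Then w.h.p. every nonempty $I$ with $|I|\le\zeta n$ contains a vertex with fewer than $2b$ shared sockets.*

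*Proof.* Let $|I|=j$ and match the sockets of $I$ one at a time. Each hits a previously visited right vertex with conditional probability at most $\Delta j\Gamma/(\Delta n-\Delta j)\le2\Gamma j/n$. The probability of at least $bj$ such repetitions is at most
$$
\binom{\Delta j}{\lceil bj\rceil}\Big(\frac{2\Gamma j}n\Big)^{\lceil bj\rceil}\le\Big(\frac{2e\Delta\Gamma j}{bn}\Big)^{bj}.
$$
Summing over $I$ gives at most $\sum_{1\le j\le\zeta n}\big[\frac12(j/\zeta n)^{b-1}\big]^j$, which tends to zero by dominated convergence. The number of shared sockets is at most twice the number of repetitions. ∎

**Lemma 2.** *There are $\alpha\in(0,\frac14]$ and an integer $q$, depending only on $K$ and $C$, such that w.h.p.:*

*(a) every $u\in\mathcal D^*$ satisfies $\alpha M\le|u|\le(1-\alpha)M$;*

*(b) $2^{(1-R)M}\le|\mathcal D|\le2^{(1-R)M+1}$;*

*(c) the checks can be split into $q$ classes, none of which contains the support of a nonzero word of $\mathcal L$.*

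*Proof.* Apply Lemma 1 with the checks on the left, $b=3/2$, and a sufficiently small $\zeta=\alpha\le1/C$. If $0<|u|\le\alpha M$, some check in the support of $u$ has at most two shared sockets. Since $K\ge3$, it has an unshared one, so $\mathbf C_s^Tu\ne0$.

For even $C$, the upper bound in (a) follows by considering $u+\mathbf 1\in\mathcal D$. For odd $C$, every signal bit must be adjacent to a check at which $u$ vanishes. There are then at least $N/K=M/C$ such checks. This proves (a).

Now apply Lemma 1 with the signal bits on the left, $b=3/2$, and a sufficiently small $\zeta\le1/(2K)$. There are three ranges of $|s|$.

If $0<|s|\le\zeta N$, some bit of $s$ has at least $C-2\ge2$ unshared sockets. The support of $\mathbf C_ss$ then contains two distinct checks adjacent to the same signal bit.

If $|s|\ge(1-\zeta)N$, write $s=\mathbf 1+s'$. For even $K$ we have $\mathbf C_ss=\mathbf C_ss'$. For odd $K$ we have $|\mathbf C_ss|\ge M-C\zeta N\ge M/2$.

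Finally, let $|s|=fN$ with $\zeta\le f\le1-\zeta$, and fix $v\in\mathbb F_2^M$. The vector $s$ induces a uniform labelling of the $KM$ check sockets with a fraction $f$ of ones. A labelling that gives $\mathbf C_ss=v$ is still determined after deleting the $i$th socket of every check, for any $i\le K$. Averaging (F3) over $i$ and using concavity, there are at most $e^{(K-1)Mh(f)}$ such labellings. Hence
$$
\Pr(\mathbf C_ss=v)\le(KM+1)e^{-Mh(f)}.
$$
Choose $\beta\in(0,\frac12)$ with $h(\beta)\le(1-R)h(\zeta)/2$. There are at most $e^{RMh(f)}$ vectors $s$ of weight $fN$, and at most $e^{Mh(\beta)}$ vectors $v$ with $|v|\le\beta M$. A union bound shows that w.h.p. $|\mathbf C_ss|>\beta M$ throughout this range.

Thus $\ker\mathbf C_s\subset\{0,\mathbf 1\}$, which gives (b). Moreover, every nonzero word of $\mathcal L$ either has weight above $\beta M$ or contains two checks adjacent to a common signal bit. Colour the checks greedily with $KC$ colours, so that checks with a common signal bit have different colours. Subdivide each colour into $\lceil2/\beta\rceil$ classes of size at most $\beta M$. This proves (c). ∎

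Define $\alpha'\in(0,\frac12)$ by $h(\alpha')=\frac12R\ln2$.

**Lemma 3.** *If $L$ is sufficiently large in terms of $K$ and $C$, then w.h.p. every $u\in\mathcal D^*$ satisfies $\alpha'M\le|\mathbf C_n^Tu|\le(1-\alpha')M$.*

*Proof.* Fix $\mathbf C_s$ as in Lemma 2. By (F2), for $u\in\mathcal D^*$ and any $w$,
$$
\Pr(\mathbf C_n^Tu=w)\le(LM+1)\Big(\frac{1+(1-2\alpha)^L}2\Big)^M.
$$
There are at most $2e^{Mh(\alpha')}$ excluded vectors $w$. By Lemma 2(b), the failure probability is at most $4(LM+1)\exp\{M[(1-2\alpha)^L-\frac12R\ln2]\}$. ∎

On this event $\mathbf C_n^T$ is injective on $\mathcal D$. Since $\mathcal T^\perp=\mathbf C_n^T\mathcal D$, we obtain
$$
|\mathcal T|=2^M/|\mathcal D|\in\{2^{N-1},2^N\}. \tag{3}
$$

We now separate the two stages of randomness. Fix the constants
$$
\delta=\alpha^2/16,\qquad \kappa=\min(1/q,\,1-R),\qquad g=\lceil16/\delta^2\rceil,
$$
and put $\ell=\lfloor L/g\rfloor$. Divide the noise sockets of each check into $g$ groups of size $\ell$ or $\ell+1$, using the same pattern at every check. Let $B_i$ be the $M\times M$ matrix of edges in group $i$. Let $B$ be the $gM\times M$ matrix obtained by stacking the $B_i$.

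Permuting the rows of $B_i$ only relabels check sockets. We may therefore generate the noise matrix as
$$
\mathbf C_n=\sum_{i=1}^g\Pi_iB_i, \tag{4}
$$
where the $\Pi_i$ are uniform permutation matrices, independent of each other and of $B$ and $\mathbf C_s$.

**Lemma 4.** *If $L$ is sufficiently large in terms of $K$ and $C$, then w.h.p. the following holds for every nonempty $Y\subset\mathbb F_2^M$. Let $p_\mu$ be the fraction of $x\in Y$ with $(Bx)_\mu=1$, and put $\xi=(gM)^{-1}\sum_\mu h(p_\mu)$. If $\xi\le\ln2-\delta$, then*
$$
|Y|\le(5/\delta)\,e^{\kappa\xi M}.
$$

*Proof.* Set $q'=\lceil4g/\kappa\rceil$, $\zeta_0=1/(200q')$ and $\xi_0=\zeta_0/20$. Choose $\nu\in(0,\frac12)$ with $h(\nu)\le\min(\kappa\xi_0,\zeta_0^2/100)$. None of these constants depends on $L$. Write $\|v\|=\min(|v|,M-|v|)/M$.

We first show that for large $L$, w.h.p.:

1. $\|v\|\ge\nu$ implies $|Bv|\ge(1-\delta)gM/2$.
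2. $\|v\|\ge\zeta_0/(2\ell)$ implies $|Bv|>2\xi_0gM$.
3. The rows of $B$ can be split into $q'$ classes such that $Bv$ is nonzero on every class whenever $0<|v|\le\zeta_0M/\ell$.

Let $f=\|v\|\ge\zeta_0/(2\ell)$. By (F2) and Hoeffding's inequality, the bound
$$
\frac{|Bv|}{gM}\ge\frac{1-(1-2f)^\ell}2-\sqrt{\frac{h(f)}g}
$$
fails with probability at most $(LM+1)e^{-2Mh(f)}$. There are at most $2e^{Mh(f)}$ such vectors, so w.h.p. it holds for all of them.

For $f\ge\nu$ this gives statement 1 once $(1-2\nu)^\ell\le\delta/2$. For $f<\nu$ the right side is at least $\zeta_0/4-\zeta_0/10>2\xi_0$. Together with statement 1, this gives statement 2.

For statement 3, apply Lemma 1 to the noise bits with $\Delta=L$, $\Gamma=2\ell$, $b=L/(8q')$ and $\zeta=\zeta_0/\ell$. Here $2e\Delta\Gamma\zeta/b=32e/200<\frac12$, so the hypothesis holds for large $L$. Every $v$ in statement 3 then has a bit in its support with fewer than $L/(4q')$ shared sockets. Taking $|v|=1$ also shows that every bit is adjacent to at least $L/2$ distinct rows.

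Colour the rows independently and uniformly with $q'$ colours. Call a bit bad if some colour appears on fewer than $L/(4q')$ of its rows. By Chernoff's bound this has probability at most $P=q'e^{-L/(16q')}$. The event is mutually independent of those for all but $2\ell L$ other bits. The Lovász local lemma [15] gives a colouring without bad bits provided $eP(2\ell L+1)\le1$, which holds for large $L$. The bit of $v$ found above then has an unshared socket in every colour. This proves statement 3.

We finish with a pair-counting argument, as in the Johnson bound. Let $x,x'$ be independent and uniform in $Y$. By (2),
$$
\mathbb E|B(x+x')|=\sum_\mu2p_\mu(1-p_\mu)\le\frac{gM\xi}{2\ln2}.
$$

Suppose first that $\xi\ge\xi_0$. The expectation is at most $(1-1.4\delta)gM/2$. By Markov's inequality and statement 1, $\|x+x'\|<\nu$ with probability at least $0.4\delta$. Given $x'$, at most $2e^{Mh(\nu)}$ vectors $x$ have this property. Thus $|Y|\le(5/\delta)e^{Mh(\nu)}$, and $h(\nu)\le\kappa\xi$.

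Suppose instead that $\xi<\xi_0$. By Markov's inequality and statement 2, $\|x+x'\|<\zeta_0/(2\ell)$ with probability at least $\frac12$. Hence some $Y'\subset Y$ with $|Y'|\ge|Y|/4$ has diameter at most $\zeta_0M/\ell$. By statement 3, each $x\in Y'$ is determined by $Bx$ on any one class of rows. The marginals $p'_\mu$ of $Y'$ satisfy $h(p'_\mu)\le4h(p_\mu)$ by concavity. Averaging (F3) over the classes gives
$$
\ln|Y'|\le\frac1{q'}\sum_\mu h(p'_\mu)\le\frac{4g}{q'}\,\xi M\le\kappa\xi M.\qquad∎
$$

Let $L_0(K,C)$ be such that Lemmas 3 and 4 apply for all odd $L\ge L_0$. No further condition on $L$ will be needed.

## V. The replicated sum

Throughout this section $\mathbf C_s$ and $B$ are fixed and satisfy the conclusions of Lemmas 2 and 4. The only randomness in the code comes from the permutations in (4). We also fix $\varepsilon\in(0,1]$ and a set $S$ with
$$
|S|\ge2^{(1-R)M}e^{\varepsilon M}. \tag{5}
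$$

For replicas $x^1,\dots,x^k\in S$, write $y_i^j=B_ix^j$. For an index $j$ and a set $I$ of other indices, put
$$
\xi(j|I)=\frac1g\sum_{i=1}^gH(y_i^j|y_i^I).
$$
Say that $j$ is *tied* to $I$ if $\xi(j|I)\le\ln2-\delta$. Define
$$
W(j|I)=\begin{cases}\max\big\{1,\;e^{M[(1-R)\ln2-\xi(j|I)/q]}\big\}&\text{if $j$ is tied to $I$},\\ 1&\text{otherwise.}\end{cases}
$$

The next lemma bounds the gain and the cost of adding one replica.

**Lemma 5.** *(a) Fix the replicas and condition on $\Pi_iy_i^I$ for all $i$. For every vector $v$,*
$$
|\mathcal D|\,\Pr(\mathbf C_nx^j\in\mathcal L+v)\le\mathrm{poly}\cdot W(j|I).
$$

*(b) Fix $x^I$ and draw $x^j$ uniformly from $S$. Then*
$$
\mathbb E\big[W(j|I)\,\mathbf 1\{j\text{ is tied to }I\}\big]\le\mathrm{poly}\cdot e^{-\varepsilon M}.
$$

*Proof.* (a) Choose $i$ such that $\xi_i:=H(y_i^j|y_i^I)\ge\xi(j|I)$, and condition on all the other permutations. The values of $\Pi_iy_i^I$ divide the coordinates into at most $2^k$ cells. The vector $\Pi_iy_i^j$ is uniform on the set $Y$ of vectors with a prescribed number of ones in each cell. Let $p_\mu$ be the prescribed fraction in the cell of $\mu$, so that $\sum_\mu h(p_\mu)=M\xi_i$. We must bound $|\mathcal D|\,|Y\cap(\mathcal L+v')|/|Y|$ for an arbitrary $v'$.

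By Lemma 2(c), a vector of $\mathcal L+v'$ is determined by its coordinates outside any one of the $q$ classes. Average (F3) over the classes and apply concavity within each cell. This gives
$$
|Y\cap(\mathcal L+v')|\le e^{(1-1/q)M\xi_i}.
$$
Together with (F1) and Lemma 2(b), this proves the tied case.

If $j$ is not tied, put $\theta_\mu=|1-2p_\mu|$. By (2) and Cauchy–Schwarz,
$$
\sum_\mu\theta_\mu\le M\sqrt{2\delta}\le\alpha M/e.
$$
Let $P$ be the product measure with marginals $p_\mu$. It is constant on $Y$, and $P(Y)\ge1/\mathrm{poly}$ by (F2). Every nonzero word of $\mathcal D$ has weight at least $\alpha M$, so
$$
|\mathcal D|\,P(\mathcal L+v')\le\sum_{u\in\mathcal D}\prod_{\mu:u_\mu=1}\theta_\mu\le1+e^{-\alpha M}\prod_\mu(1+e\theta_\mu)\le2.
$$
This proves the remaining case.

(b) Partition $S$ according to the $g$ joint types of $y_i^j$ with $y_i^I$. There are $\mathrm{poly}$ parts, and $\xi=\xi(j|I)$ is constant on each. By concavity within the cells, the entropy that Lemma 4 assigns to a part is at most $\xi$. A tied part therefore has at most $(5/\delta)e^{\kappa\xi M}$ elements. By (5), its contribution is at most
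$$
\frac5\delta\,e^{-\varepsilon M}\max\big\{e^{M[\kappa\xi-(1-R)\ln2]},\;e^{M\xi(\kappa-1/q)}\big\}\le\frac5\delta\,e^{-\varepsilon M}.\qquad∎
$$

Cancellation comes from a conditional form of Lindsey's lemma (see [16]).

**Lemma 6.** *For any vectors $u^1,\dots,u^k$ and $y^1,\dots,y^k$, any $J\subset\{1,\dots,k\}$, and a uniform permutation matrix $\Pi$,*
$$
\Big|\mathbb E(-1)^{\sum_ju^j\cdot\Pi y^j}\Big|\le\mathrm{poly}\cdot\exp\Big\{\frac M2\big[|J|\ln2-H(y^J|y^{J^c})-H(u^J)\big]\Big\}.
$$

*Proof.* The expectation is unchanged if independent uniform permutations $\Pi'$ and $\Pi''$ are applied to the $u$'s and to the $y$'s. Condition on $\Pi'$ and on $\Pi''y^{J^c}$. Then $\Pi''y^J$ is uniform on a set $Y\subset\mathbb F_2^{|J|M}$ that does not depend on $\Pi'$. The conditional expectation has modulus $|\hat Y(\Pi'u^J)|$.

The tuple $\Pi'u^J$ is uniform on its type class $U$. Parseval's identity gives $\sum_v\hat Y(v)^2=2^{|J|M}/|Y|$. By Cauchy–Schwarz, the average over $\Pi'$ is at most $(2^{|J|M}/(|U||Y|))^{1/2}$. Apply (F1) to $U$ and $Y$. ∎

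**Lemma 7.** *For any $u^1,\dots,u^k\in\mathcal D$ there is an index set $J$ with $H(u^J)\ge|J|\alpha\ln2$ such that every $u^j$ belongs to a list of at most $2^{2^{|J|}}$ words determined by $u^J$.*

*Proof.* Start with $J$ empty. Add an index $j$ whenever $H(u^j|u^J)\ge\alpha\ln2$. The chain rule gives the entropy bound.

When the process stops, every $j$ has $H(u^j|u^J)<\alpha\ln2$. Replace $u^j$ by its majority value on each cell defined by $u^J$. By (2), this changes fewer than $\alpha M/2$ coordinates. There are at most $2^{2^{|J|}}$ vectors that are constant on the cells. Each is within distance less than $\alpha M/2$ of at most one word of $\mathcal D$, by Lemma 2(a). ∎

We can now estimate the part of $\Xi_S^r$ that contains many distinct words.

**Lemma 8.** *Let $\tau,r$ be positive integers and put $\rho=2^{2^{\lceil4\tau/\alpha\rceil}}$. Let $X$ be the sum of $a_{u^1}\cdots a_{u^r}$ over those tuples in $(\mathcal D^*)^r$ with more than $\rho$ distinct members. Then*
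$$
\mathbb E_\Pi X^2\le\mathrm{poly}\cdot e^{-\varepsilon\tau M}.
$$

*Proof.* Put $k=2r$. Let $\mathcal U\subset(\mathcal D^*)^k$ consist of the tuples in which each half has more than $\rho$ distinct members. For independent uniform replicas $\mathbf x=(x^1,\dots,x^k)$ in $S$,
$$
\mathbb E_\Pi X^2=\mathbb E_{\mathbf x}F(\mathbf x),\qquad F(\mathbf x)=\sum_{\mathbf u\in\mathcal U}\mathbb E_\Pi(-1)^{\sum_ju^j\cdot\mathbf C_nx^j}.
$$
Call $\mathbf x$ *regular* if, in every ordering of the $k$ indices, fewer than $\tau$ indices are tied to their sets of predecessors.

*Regular replicas.* For each $\mathbf u\in\mathcal U$, choose $J$ by Lemma 7 and put $H=H(u^J)$. Since $\mathbf u$ has more than $\rho$ distinct members, $|J|>4\tau/\alpha$. Hence
$$
\tau\ln2\le H/4,\qquad \delta|J|\le\frac{\alpha}{16\ln2}H\le H/4.
$$
Take an ordering in which $J$ comes last. By regularity and the chain rule,
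$$
\frac1g\sum_i\big[|J|\ln2-H(y_i^J|y_i^{J^c})\big]\le\delta|J|+\tau\ln2\le H/2.
$$
By (4), the expectation over the permutations factorizes. Applying Lemma 6 to each factor shows that the term of $\mathbf u$ has modulus at most $\mathrm{poly}\cdot e^{-gMH/4}$.

By (F1) and Lemma 7, at most $O(e^{MH})$ tuples $\mathbf u$ have a given $J$ and a given type of $u^J$. There are $\mathrm{poly}$ choices of these. Since $g\ge8$ and $H\ge4\tau\ln2$, every regular $\mathbf x$ satisfies
$$
|F(\mathbf x)|\le\mathrm{poly}\cdot e^{-\tau M}. \tag{6}
$$

*Irregular replicas.* Within $\mathcal D^k$, membership of $\mathcal U$ depends only on which of the equalities $u^j=u^l$, $u^j=0$ and $u^j=\mathbf 1$ hold. Its indicator is therefore a linear combination of products of indicators of these equalities. The coefficients depend only on $k$ and $\rho$.

Unless it vanishes identically, such a product fixes some $u^j$ at $0$ or $\mathbf 1$ and groups the other indices into blocks. Each block carries one freely chosen word of $\mathcal D$. Summing $(-1)^{\sum_ju^j\cdot\mathbf C_nx^j}$ over these choices gives a number of modulus
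$$
\prod_{\text{blocks }Q}|\mathcal D|\;\mathbf 1\Big\{\sum_{j\in Q}\mathbf C_nx^j\in\mathcal L\Big\}.
$$

Choose any ordering of the indices, and let $I_j$ be the set of predecessors of $j$. Reveal the vectors $(\Pi_iy_i^j)_{i\le g}$ in this order. The condition for a block is decided at its last index $j$, where it has the form $\mathbf C_nx^j\in\mathcal L+v$ with $v$ already known. Lemma 5(a) and $W\ge1$ give, for every ordering,
$$
|F(\mathbf x)|\le\mathrm{poly}\cdot\prod_{j=1}^kW(j|I_j).
$$

An irregular $\mathbf x$ has an ordering with at least $\tau$ tied indices. Sum over the boundedly many choices of an ordering and of $\tau$ indices required to be tied. For each choice, average over the replicas from last to first. By Lemma 5(b), each selected index contributes at most $\mathrm{poly}\cdot e^{-\varepsilon M}$. Every other index contributes at most $1+\mathrm{poly}\cdot e^{-\varepsilon M}$. Thus
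$$
\mathbb E_{\mathbf x}\big[|F(\mathbf x)|\,\mathbf 1\{\mathbf x\text{ is irregular}\}\big]\le\mathrm{poly}\cdot e^{-\varepsilon\tau M}.
$$
Combining this with (6) and $\varepsilon\le1$ proves the lemma. ∎

## VI. Enumerator and covering radius: results

We first obtain a statement about general sets. Put
$$
\sigma_S=\max\{|\hat S(w)|:\alpha'M\le|w|\le(1-\alpha')M\}.
$$

**Theorem 1.** *Let $K\ge3$ and $C>K$, and let $L\ge L_0(K,C)$ be odd. For all $\varepsilon,\gamma,A>0$ there is $c>0$ with the following property. For each $M$, fix in advance a family of at most $e^{AM}$ sets satisfying (5). Then w.h.p. every set $S$ in the family satisfies*
$$
\left|\frac{2^M|S\cap\mathcal T|}{|S|\,|\mathcal T|}-\eta_S\right|\le e^{\gamma M}\sigma_S+e^{-cM}.
$$

*Proof.* We may assume $\varepsilon\le1$. Choose $\tau$ with $\varepsilon\tau>A+2$. Take $\rho$ from Lemma 8, and then an integer $r\ge\rho/\gamma$.

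For $\mathbf C_s$ and $B$ satisfying Lemmas 2 and 4, Markov's inequality gives
$$
\Pr\nolimits_\Pi(|X|>e^{-M})\le\mathrm{poly}\cdot e^{(2-\varepsilon\tau)M}.
$$
Hence w.h.p. $|X|\le e^{-M}$ for every set in the family. The conclusion of Lemma 3 also holds w.h.p., and it gives $|a_u|\le\sigma_S$ for all $u\in\mathcal D^*$.

At most $\rho^r2^{\rho M}$ tuples in $(\mathcal D^*)^r$ have $\rho$ or fewer distinct members. Therefore
$$
|\Xi_S|^r\le\rho^r2^{\rho M}\sigma_S^r+e^{-M}.
$$
Taking $r$th roots gives $|\Xi_S|\le\rho\,2^{\gamma M}\sigma_S+e^{-M/r}$. For large $M$, equations (1) and (3) now give the theorem with $c=1/r$. ∎

Applying this to spheres answers our question.

**Theorem 2.** *Let $K\ge3$ and $C>K$, and let $L\ge L_0(K,C)$ be odd. For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., for all $n^o\in\mathbb F_2^M$ and all $d$ with $\mathcal M_0(1-2d/M)\ge\varepsilon$,*
$$
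\left|\frac{\mathcal N(n^o,d)}{\binom Md\,|\mathcal T|\,2^{-M}}-\eta\right|\le e^{-cM}. \tag{7}
$$
*Here $\eta=1$ for odd $C$, and $\eta=1+(-1)^{d+|n^o|}$ for even $C$.*

*Proof.* Let $S$ be the sphere of radius $d$ about $n^o$. Then $\mathcal N(n^o,d)=|S\cap\mathcal T|$ and $\eta_S=\eta$. There are at most $(M+1)2^M$ such spheres. For large $M$ they satisfy (5) with $\varepsilon/2$ in place of $\varepsilon$, and $p_t\le d/M\le1-p_t$.

Let $\alpha'M\le|w|\le(1-\alpha')M$. Choose $\lfloor\alpha'M\rfloor$ disjoint pairs of coordinates, each with exactly one member in the support of $w$. Given a vector of weight $d$, swap its entries in the first pair on which they differ, if there is one. This involution preserves the weight and reverses the sign of the character. So $|\hat S(w)|$ is at most the probability that a uniform vector of weight $d$ is constant on every pair. By (F2),
$$
\sigma_S\le(M+1)\big(1-2p_t(1-p_t)\big)^{\lfloor\alpha'M\rfloor}.
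$$
For large $M$ this is at most $e^{-2\gamma M}$, for some $\gamma>0$. Apply Theorem 1 with this $\gamma$. ∎

The parity factor is unavoidable, because for even $C$ every codeword has even weight. Call $(n^o,d)$ *admissible* if $\eta\ne0$, and write $a^+=\max(a,0)$.

**Corollary.** *Under the assumptions of Theorem 2, the following limits hold in probability.*

*(a) The nonnegative part of the enumerator converges uniformly over noise vectors:*
$$
\max_{(n^o,d)\ \mathrm{admissible}}\big|\mathcal M_{n^o}(1-2d/M)^+-\mathcal M_0(1-2d/M)^+\big|\longrightarrow0.
$$

*(b) The covering radius attains the sphere-covering bound:*
$$
\frac1M\max_y\,\min_{x\in\mathcal T}|x+y|\longrightarrow p_t.
$$

*Proof.* Fix $0<\varepsilon<R\ln2$. Where $\mathcal M_0\ge\varepsilon$, part (a) follows from (3) and (7), since omitting $n^o$ changes an exponentially large count by at most one. Where $\mathcal M_0<\varepsilon$, enlarge each sphere in advance to a set of size $\lceil2^{(1-R)M}e^{\varepsilon M}\rceil$. Theorem 1, with $\gamma=\varepsilon$ and $\sigma_S\le1$, bounds the count by $O(e^{2\varepsilon M})$. Letting $\varepsilon\to0$ proves (a).

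For the upper bound in (b), fix $p\in(p_t,\frac12)$. For every centre, one of the radii $\lceil pM\rceil$ and $\lceil pM\rceil+1$ is admissible. By (7), the corresponding sphere contains a codeword. Conversely, balls of radius $pM$ with $p<p_t$ cover at most $2^{RM}e^{Mh(p)}<2^M$ words. ∎

Part (a) establishes the noise independence assumed in [7] for these degrees, at every noise level and for every other noise distribution as well.

The last result shows that the condition $K\ge3$ cannot be dropped from Theorem 2. Its second part is a version of Gallager's entropy argument [4], included for comparison.

**Proposition.** *Fix the degrees and let $M$ be sufficiently large.*

*(a) Let $K\le2$ and $C>K$, and let $\mathbf C_n$ be invertible. For any fixed $c>0$ and $0<\varepsilon<R\ln2$, inequality (7) fails for some $n^o$ and some $d$ with $\mathcal M_0(1-2d/M)\ge\varepsilon$.*

*(b) Let $\mathcal T$ be an MN code with $K=1<C$ and invertible $\mathbf C_n$, or a regular Gallager code of rate $R+o(1)$ with $0<R<1$. Its covering radius exceeds $(p_t+\varepsilon_0)M$, for some $\varepsilon_0>0$ depending only on the degrees and $R$.*

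*Proof.* (a) For $K=1$, two checks attached to the same signal bit form a word $u\in\mathcal D$. For $K=2$, the checks are the edges of a $C$-regular multigraph with $C\ge3$. A shortest cycle gives a nonzero $u\in\mathcal D$ of weight $O(\ln M)$. In both cases $w=\mathbf C_n^Tu$ is a nonzero word of $\mathcal T^\perp$ of weight $O(\ln M)$.

Suppose (7) always holds. Multiply the expression inside its absolute value by $(-1)^{w\cdot n^o}$, and average over uniform $n^o$. This gives $|\hat S_d(w)|\le e^{-cM}$, where $S_d$ is the sphere of radius $d$ about zero.

Choose $p<\frac12$ with $\mathcal M_0(1-2p)>\varepsilon$. For $d$ binomial with parameters $M$ and $p$, the mean of $\hat S_d(w)$ is $(1-2p)^{|w|}\ge1/\mathrm{poly}$. But $d$ lies in the range of (7) except with exponentially small probability. This is a contradiction.

(b) In both cases $\mathcal T^\perp$ contains linearly many nonzero words of weight at most a constant $k_0$, with each coordinate lying in boundedly many of them. For Gallager codes take the checks. For $K=1$ take one word as in (a) for each signal bit. Greedily select at least $\lambda M$ of them with disjoint supports, where $\lambda>0$ is a constant.

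At least half of all vectors violate at least half of the selected parity checks. Under Bernoulli$(p)$ noise with $p<\frac12$, Hoeffding's inequality bounds the probability of this event by $e^{-\lambda M(1-2p)^{2k_0}/2}$. Every vector of weight at most $pM$ has probability at least $e^{-Mh(p)}$. So at most $\exp\{M[h(p)-\frac\lambda2(1-2p)^{2k_0}]\}$ such vectors violate half of the checks.

Covering with radius $pM$ therefore requires
$$
h(p)-\tfrac\lambda2(1-2p)^{2k_0}\ge(1-R)\ln2-o(1).
$$
This fails at $p=p_t+\varepsilon_0$ when $\varepsilon_0$ is small enough. ∎

## VII. Conclusions

For regular MN codes with $K\ge3$, $C>K$ and sufficiently large fixed odd $L$, the positive part of the magnetization enumerator is w.h.p. asymptotically the same for every noise vector, apart from parity. Where the random-code enumerator is positive, the coset counts are binomial to exponential accuracy. As a result, no received word lies appreciably farther from the code than Shannon's distortion level. Every rational rate in $(0,1)$ is covered by some choice of degrees.

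The proof has limitations. The constant $L_0(K,C)$ is effective but very large, and we do not know whether Theorem 2 holds for $K=L=3$. For $K=2$ we have excluded exponential accuracy, but not agreement of the enumerators at the level of exponents. Finally, the argument shows that nearby codewords exist and gives no efficient way to find them.
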